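\documentclass[letterpaper]{article}
\usepackage[totalwidth=480pt, totalheight=680pt]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\cost}{\mathtt{cost}}
\newcommand{\numax}{\overline{\nu}^{\max}_1(G^*)}

\title{A simpler search algorithm for weighted causal DAGs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Observational data determines a causal graph only up to Markov equivalence, and the interventions that reveal the rest can have very different costs.
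Choo and Shiragur showed that an adaptive algorithm can recover a vertex-weighted causal DAG on $n$ nodes at $\cO(\log^2 n)$ times the largest verification cost in its equivalence class.
We give a short proof of this theorem using a different algorithm.
The algorithm marks clique separators and keeps the marked vertices in distinct chain components.
It has no inner search, and its analysis does not depend on which way any edge turns out to point.
The proof gives the ratio $4 \log_2 n$, which is optimal up to the constant and answers a question of Choo and Shiragur.
It also covers bounded size interventions and generalized costs.
\end{abstract}

\section{Introduction}

Causal discovery asks for the directed acyclic graph (DAG) that describes the cause-effect relations among a set of variables.
Observations identify this DAG only up to its Markov equivalence class (MEC) \cite{VP90}, so the remaining edge directions have to be learned from interventions.
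These may be planned all at once, or \emph{adaptively}, with each choice informed by earlier outcomes.
Some variables are much harder to manipulate than others, which makes it natural to give each vertex its own cost.

\paragraph{Problem setup}
We are given the MEC $[G^*]$ of an unknown DAG $G^*$ on $n$ vertices, and a cost for each vertex.
Assuming causal sufficiency, faithfulness and infinitely many samples, we wish to recover $G^*$ by adaptive interventions of small total cost.
Let $\overline{\nu}_1(G)$ be the least cost at which single-vertex interventions can confirm a correct guess $G$.
Choo and Shiragur \cite{CS23a} showed that every search algorithm sometimes pays $\Omega(n)$ times $\overline{\nu}_1(G^*)$, and therefore introduced the benchmark
\[
\numax = \max_{G \in [G^*]} \overline{\nu}_1(G).
\]
Their main theorem is that a deterministic polynomial time algorithm recovers $G^*$ at cost $\cO(\log^2 n \cdot \numax)$.

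Their algorithm repeatedly halves every component of unoriented edges with a clique separator.
The costliest vertex of a separator may be too expensive to intervene on, and it can then hold the component together.
They break the component by a second binary search, for a source vertex in each piece attached to the expensive vertex.
This search accounts for much of their analysis and for one of the two logarithms.
We show that it can be left out, because the components need not be halved.

\paragraph{Contributions}
\begin{enumerate}
    \item We give a short proof of the main theorem of \cite{CS23a}, without assuming any result of that paper.
    \item The proof improves the ratio from $\cO(\log^2 n)$ to $4 \log_2 n$, and it lowers the running time.
    \item The extension to bounded size interventions and generalized costs follows by a reduction, with no need for a second algorithm or a second lower bound.
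\end{enumerate}

\paragraph{Outline of paper}
Section~\ref{sec:prelim} collects definitions, standard facts and related work.
Section~\ref{sec:results} states the results, and Section~\ref{sec:techniques} presents the algorithm and the three lemmas behind it.
Complete proofs are in Appendix~\ref{sec:proofs}.

\section{Preliminaries}
\label{sec:prelim}

Logarithms are to base 2.
The unknown DAG $G^*$ has vertex set $V$, with $|V| = n$, and $m$ edges.

\subsection{Graph preliminaries}

In an undirected graph $H$, let $N(v)$ be the set of neighbors of $v$, let $N[v] = N(v) \cup \{v\}$, and let $H - X$ be the result of deleting the vertices in $X$.
We identify a connected component with its vertex set when convenient.
The empty set counts as a clique, and a single vertex counts as a path.

A graph is \emph{chordal} if all its induced cycles are triangles; induced subgraphs inherit this property.
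A \emph{perfect elimination ordering} (PEO) is a vertex ordering in which the earlier neighbors of each vertex form a clique.
We use two classical facts.

\begin{lemma}[\cite{Dir61}]
\label{lem:peo}
In a chordal graph, every ordering of a clique is the beginning of a PEO.
\end{lemma}

Indeed, Dirac showed that a chordal graph is complete or has two non-adjacent vertices whose neighborhoods are cliques.
So unless the given clique is the whole graph, some vertex outside it has a clique as its neighborhood.
Put that vertex last and use induction.

\begin{theorem}[\cite{GRE84}]
\label{thm:separator}
Every connected chordal graph $D$ has a nonempty clique $K$ such that each component of $D - K$ has at most $|D|/2$ vertices.
Such a \emph{$1/2$-clique separator} can be found in linear time.
\end{theorem}

\subsection{Interventions and verifying sets}

An \emph{intervention} is a set $S \subseteq V$, and it is \emph{atomic} if $|S| = 1$.
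It \emph{separates} an edge if it contains exactly one endpoint.
An \emph{intervention set} $\cI$ is a family of interventions.
Given observational data and ideal interventions on the members of $\cI$, two DAGs are indistinguishable exactly when they are Markov equivalent and agree on every edge separated by a member of $\cI$ \cite[Theorem 10]{HB12}.
The \emph{$\cI$-essential graph} $\cE_{\cI}(G)$ orients the edges on which all DAGs indistinguishable from $G$ agree, and leaves the others unoriented.
The input to the search problem is $\cE(G^*) = \cE_{\emptyset}(G^*)$.

Let $U_{\cI}$ be the undirected graph on $V$ formed by the unoriented edges of $\cE_{\cI}(G^*)$.
Its connected components are the \emph{chain components}.
By definition, further interventions can only delete edges from $U_{\cI}$, and an atomic intervention on $v$ makes $v$ isolated.

\begin{theorem}[Propositions 15 and 16 of \cite{HB12}]
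\label{thm:hb}
For any intervention set $\cI$:
\begin{enumerate}
    \item[(i)] Each chain component is chordal and is an induced subgraph of the skeleton of $G^*$.
    \item[(ii)] Keeping the arcs of $\cE_{\cI}(G^*)$ and orienting each chain component from earlier to later along any PEO gives a DAG in $[G^*]$.
\end{enumerate}
\end{theorem}

Each vertex has a cost $w(v) \geq 0$.
We put $w(S) = \sum_{v \in S} w(v)$ and $w(\cI) = \sum_{S \in \cI} w(S)$.
An intervention set $\cI$ is a \emph{verifying set} for $G$ if $\cE_{\cI}(G) = G$, and $\overline{\nu}_1(G)$ is the least cost of an atomic verifying set.
For $\alpha, \beta \geq 0$ and a size bound $k \geq 1$, the generalized cost and benchmark of \cite{CS23a} are
\[
\cost(\cI) = \alpha \cdot w(\cI) + \beta \cdot |\cI|
\qquad \text{and} \qquad
\OPT_k = \max_{G \in [G^*]} \min_{\cI} \cost(\cI),
\]
where the minimum is over verifying sets for $G$ whose members have size at most $k$.
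We may assume $k \leq n$.

\subsection{Related work in causal graph discovery}

For unit costs, \cite{CSB22} obtained an $\cO(\log n)$ ratio by intervening on entire $1/2$-clique separators, and our use of separators comes from there.
That paper also characterized verifying sets through the covered edges of \cite{Chi95}.
The exchange of two vertices in our proof of Lemma~\ref{lem:affordable} is the easy direction of this characterization.
Later work with unit costs treats the recovery of a subset of the edges \cite{CS23b,SZU23} and limits on the number of adaptive rounds \cite{CS23c}.

Vertex costs were studied for non-adaptive search in \cite{KDV17,LKDV18}.
The closest work to ours is \cite{CS23a}.
From it we take the lower bound on the benchmark, which we reprove, and two algorithmic ideas: sparing the costliest vertex of a clique, and weighing a vertex against cliques in its neighborhood.
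The approach of \cite{CS23a} was carried over to off-target interventions in \cite{CSU24}.
That paper observes that once a separator is oriented internally, a chain component that is still large contains exactly one of its vertices.
It again breaks this component by a search among the neighbors of that vertex.
We know of no earlier $\cO(\log n)$ ratio for general graphs with arbitrary vertex costs.

\section{Results}
\label{sec:results}

\begin{theorem}
\label{thm:main}
Given $\cE(G^*)$ and $w$, Algorithm~\ref{alg:search} deterministically and adaptively computes an atomic intervention set $\cI$ with $\cE_{\cI}(G^*) = G^*$ and
\[
w(\cI) \leq 4 \lfloor \log n \rfloor \cdot \numax .
\]
The interventions come in at most $2 \lfloor \log n \rfloor$ batches, each of cost at most $2 \cdot \numax$.
Apart from the interventions themselves, the running time is $\cO((n + dm) \log n)$, where $d$ is the degeneracy of the skeleton.
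\end{theorem}

The corresponding bounds for the algorithm of \cite{CS23a} are $\cO(\log^2 n \cdot \numax)$ on the cost and $\cO(n \log^2 n \cdot dm)$ on the time.
Our second result handles the generalized cost.

\begin{theorem}
\label{thm:general}
Let $\alpha, \beta \geq 0$ and $1 \leq k \leq n$.
A deterministic adaptive algorithm computes, in polynomial time, a set $\cI$ of interventions of size at most $k$ such that $\cE_{\cI}(G^*) = G^*$ and
\begin{enumerate}
    \item $\cost(\cI) \leq 4 \lfloor \log n \rfloor \cdot \OPT_1$ when $k = 1$;
    \item $\cost(\cI) \leq 6 \lfloor \log n \rfloor \cdot \lceil \log (k+1) \rceil \cdot \OPT_k$ when $k > 1$.
\end{enumerate}
\end{theorem}

Since $k \leq n$, this implies the ratios $\cO(\log^2 n)$ and $\cO(\log n \cdot (\log n + \log k))$ of \cite{CS23a}.

\paragraph{Can the ratio be improved?}
For atomic interventions, only the constant can, as the path example of \cite{CSB22} shows.
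Suppose that $\cE(G^*)$ is an undirected path with unit costs.
Each of the $n$ DAGs in the class is verified by intervening on its source, so $\numax = 1$.
An atomic intervention on the path has at most three outcomes, so every deterministic algorithm needs at least $\log_3 n$ of them in the worst case.
The optimal ratio is therefore $\Theta(\log n)$, which settles the first question in the conclusion of \cite{CS23a}.

\paragraph{What makes the proof simpler?}
To analyze their search for sources, \cite{CS23a} follow how orientations spread from an intervened vertex to its ancestors and descendants, and show that at most one chain component points into that vertex.
We need neither step, because our progress argument uses only that an intervention isolates its vertex.
In their place is Lemma~\ref{lem:gate}, a statement about undirected graphs with a one-paragraph proof.
Meek's orientation rules appear only in the bound on the running time.

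\section{Techniques}
\label{sec:techniques}

We first describe which sets of vertices the benchmark can pay for.
We then give an algorithm that intervenes only on such sets, and finally extend it to the generalized cost.

\subsection{Lower bounding the benchmark}

\begin{definition}[Fans and affordable sets]
Let $H$ be a connected chordal graph.
A \emph{fan} in $H$ is a pair $(v, C)$, where $v$ is a vertex and $C \subseteq N(v)$ meets each component of $H - v$ in a clique.
A set of vertices is \emph{affordable} in $H$ if it is
\begin{enumerate}
    \item[(A1)] a nonempty clique with one of its costliest vertices removed, or
    \item[(A2)] the cheaper of $\{v\}$ and $C$ (either one in a tie), for some fan $(v,C)$.
\end{enumerate}
In particular, the empty set is affordable by (A1).
\end{definition}

\begin{lemma}
\label{lem:affordable}
Fix an intervention set $\cI$, and an affordable set $X_H$ in each chain component $H$ of $\cE_{\cI}(G^*)$.
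Then $\sum_H w(X_H) \leq 2 \cdot \numax$.
\end{lemma}

This is a restatement of the lower bound in Section 4.1 of \cite{CS23a}, and we use the same worst-case DAG.
It puts $v$ first and orders each clique of the fan by decreasing cost.
A verifying set must contain one of any two consecutive vertices, so it pays for about half of each clique.
Our proof treats (A1) and (A2) together and works directly from Theorem~\ref{thm:hb}.

\subsection{A competitive adaptive search algorithm}

The algorithm grows a set $R$ of \emph{marked} vertices.
A marked vertex need not have been intervened on.
We require only the following between phases:
\begin{equation}
\label{eq:invariant}
\text{every chain component contains at most one marked vertex.} \tag{$\ast$}
\end{equation}
Once all vertices are marked, \eqref{eq:invariant} says that no unoriented edge is left.

Write $U$ for the current graph of unoriented edges.
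Each phase marks a $1/2$-clique separator in every component of $U - R$.
The components of $U - R$ thus halve in each phase, whatever happens to the chain components.

It remains to restore \eqref{eq:invariant} cheaply.
A chain component with an old mark $v$ receives one new clique for each component of $U - R$ attached to $v$, whereas (A1) pays for only one clique.
So we first disconnect $v$ from the new cliques, which also disconnects them from one another.
We do this by intervening either on $v$ or on the following set of its neighbors.

\begin{definition}[Gate]
For a vertex $v$ and a set $L$ of vertices with $v \notin L$, the \emph{gate} $\Gamma(v,L)$ consists of all $a \in N(v)$ for which some path from $a$ to $L$ has no vertex in $N[v]$ other than $a$.
\end{definition}

\begin{lemma}
\label{lem:gate}
Let $v$ be a vertex of a connected chordal graph $H$, and let $L$ be a set of vertices of $H - v$ that meets each component of $H - v$ in a clique.
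Then every path from $v$ to $L$ meets $\Gamma(v,L)$, and $(v, \Gamma(v,L))$ is a fan.
\end{lemma}

\begin{algorithm}[ht]
\caption{Weighted adaptive search by marking.}
\label{alg:search}
\begin{algorithmic}[1]
    \Statex \textbf{Input}: Essential graph $\cE(G^*)$ and vertex costs $w$.
    \Statex \textbf{Output}: Atomic intervention set $\cI$ with $\cE_{\cI}(G^*) = G^*$.
    \State Set $R \gets \emptyset$ and $\cI \gets \emptyset$. Throughout, $U$ denotes $U_{\cI}$.
    \While{$R \neq V$}
        \State Choose a $1/2$-clique separator $K_D$ of each component $D$ of $U - R$, and let $L = \bigcup_D K_D$.
        \State \emph{Gate step.} For each $v \in R$, select the cheaper of $\{v\}$ and its gate $\Gamma(v,L)$ in $U$ (the gate in a tie).
        \State Intervene atomically on the selected vertices, and update $\cI$ and $U$.
        \State Set $R \gets R \cup L$.
        \State \emph{Clique step.} In each chain component, select all marked vertices except a costliest one.
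        \State Intervene atomically on the selected vertices, and update $\cI$ and $U$.
    \EndWhile
    \State \textbf{Return} $\cI$
\end{algorithmic}
\end{algorithm}

A \emph{phase} is one iteration of the loop in Algorithm~\ref{alg:search}.
Theorem~\ref{thm:main} follows from Lemma~\ref{lem:affordable} and the next lemma by counting phases.

\begin{lemma}
\label{lem:phase}
Property \eqref{eq:invariant} holds before and after every phase.
Each gate step and each clique step selects an affordable set in every chain component present at that step.
\end{lemma}

\subsection{Handling the generalized cost objective}

Sharing the fee $\beta$ of an intervention among $k$ vertices gives the vertex costs $c(v) = \alpha \cdot w(v) + \beta/k$.
The atomic benchmark for these costs is at most $\OPT_k$, so we run Algorithm~\ref{alg:search} with $c$ in place of $w$.
For $k > 1$, we carry out each batch in groups of at most $k$ vertices, using the standard separating system given by binary labels (see, e.g., \cite{HB14,SKDV15}).
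This reveals exactly the same edges as the atomic interventions and loses a factor $\cO(\log k)$.

\section{Conclusion and future directions}

Keeping separator vertices in distinct chain components is enough for weighted search, and it gives the optimal ratio $\Theta(\log n)$ for atomic interventions.
We leave two questions.
\begin{enumerate}
    \item Can the factor $\log k$ in Theorem~\ref{thm:general} be removed for all $\alpha$ and $\beta$?
    \item Does the same invariant simplify search under the off-target interventions of \cite{CSU24}, where one cannot choose which vertex to isolate?
\end{enumerate}

\appendix

\section{Deferred proofs}
\label{sec:proofs}

\subsection{Lower bounding the benchmark}

\begin{proof}[Proof of Lemma~\ref{lem:affordable}]
Each $X_H$ comes with a fan $(v,C)$ in $H$ such that $w(X_H) \leq w(C)$.
In case (A2) the fan is given.
In case (A1), let $v$ be the removed vertex and let $C = X_H$.

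\textbf{The DAG.}
For each component $D$ of $H - v$, list $C \cap D$ as $x_1, \ldots, x_r$ in order of non-increasing cost, and put $x_0 = v$.
By Lemma~\ref{lem:peo}, the clique $x_0, \ldots, x_r$ begins a PEO of $H[D \cup \{v\}]$.
Order $H$ by writing $v$ first and then the components $D$ one after another, each in the order just chosen.
No edge joins two of these components, so this is a PEO of $H$, and the orientation it gives does not depend on which component comes first.
Doing this in every $H$ gives a DAG $G \in [G^*]$ by Theorem~\ref{thm:hb}(ii).
Let $S$ be the set of vertices in a cheapest atomic verifying set for $G$, so that $w(S) \leq \numax$.

\textbf{$S$ meets every pair $\{x_{j-1}, x_j\}$.}
Write the relevant component $D$ first, so that the PEO of $H$ begins with the clique $x_0, \ldots, x_r$.
Exchanging $x_{j-1}$ and $x_j$ gives another PEO and reverses only the edge between them.
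By Theorem~\ref{thm:hb}(ii), some DAG in $[G^*]$ differs from $G$ in this edge alone.
A verifying set for $G$ must therefore separate the edge.

\textbf{Charging $X_H$ to $S$.}
In case (A2) with $v \in S$, we have $w(X_H) \leq w(v) \leq w(S \cap H)$.
Otherwise, $v \notin S$ or we are in case (A1), and then every pair satisfies
\[
w(x_j) \leq w\big(S \cap \{x_{j-1}, x_j\}\big).
\]
For $j \geq 2$ this holds because $w(x_{j-1}) \geq w(x_j)$.
For $j = 1$ it holds because $v \notin S$ forces $x_1 \in S$, while (A1) gives $w(v) \geq w(x_1)$.
Each vertex other than $v$ lies in at most two pairs, and in case (A1) the vertex $v$ lies in at most one.
Summing over the pairs in $H$ gives $w(C) \leq 2 \cdot w(S \cap H)$.

In all cases $w(X_H) \leq 2 \cdot w(S \cap H)$, and summing over $H$ proves the lemma.
\end{proof}

\subsection{A competitive adaptive search algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:gate}]
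On a path from $v$ to $L$, the last vertex in $N[v]$ is a neighbor of $v$, and it belongs to $\Gamma(v,L)$ by definition.

Now let $a \neq b$ be gate vertices in the same component $D$ of $H - v$.
Their paths to $L$ avoid $v$, so both end in the clique $L \cap D$.
Hence $a$ and $b$ are joined by a path with no interior vertex in $N[v]$.
A shortest such path forms an induced cycle together with $v$.
As $H$ is chordal, this cycle is a triangle, so $a$ and $b$ are adjacent.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
Property \eqref{eq:invariant} holds initially because $R = \emptyset$.
It holds after each phase because the clique step isolates all marked vertices but one in every chain component.
Now fix a phase, and let $U$ and $R$ keep their values from its start.

\textbf{Gate step.}
Nothing is selected in a chain component that misses $R$.
Any other chain component $H$ has $R \cap H = \{v\}$ for some $v$, by \eqref{eq:invariant}.
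Each component $D$ of $H - v$ is then a component of $U - R$, so $L \cap D = K_D$ is a clique.
By Lemma~\ref{lem:gate} applied to $L \cap H$, the set selected in $H$ is of type (A2) and meets every path from $v$ to $L$.
The selected vertices become isolated, so afterwards no chain component meets both $R$ and $L$.

\textbf{Clique step.}
Let $H'$ be a chain component after the gate step.
If $H'$ meets $R$, then it contains exactly one vertex of $R \cup L$, and nothing is selected in it.
Otherwise $H'$ lies within one component $D$ of $U - R$, so its marked vertices all belong to $K_D$.
They form a clique of $H'$ by Theorem~\ref{thm:hb}(i), and the selected set is empty or of type (A1).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The components of $U - R$ are chordal by Theorem~\ref{thm:hb}(i), so the separators $K_D$ exist.
After $i$ phases, each component of $U - R$ has at most $n/2^i$ vertices.
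Hence $R = V$ after at most $\lfloor \log n \rfloor + 1$ phases.
By \eqref{eq:invariant}, every chain component is then a single vertex, that is, $\cE_{\cI}(G^*) = G^*$.

By Lemmas~\ref{lem:affordable} and~\ref{lem:phase}, each step costs at most $2 \cdot \numax$.
The first gate step selects nothing.
Neither does the clique step of phase $\lfloor \log n \rfloor + 1$, if that phase is reached, since there every $K_D$ is a single vertex.
This leaves at most $2 \lfloor \log n \rfloor$ batches, which proves the cost bound.

\textbf{Running time.}
The gate of $v$ consists of the neighbors of $v$ reached by a graph search that starts from the vertices of $L$ in its chain component and never continues out of a vertex of $N(v)$.
With Theorem~\ref{thm:separator}, all the selections of a phase thus take $\cO(n+m)$ time.
To update $U$ after a batch, orient the separated edges as observed and close under Meek's rules, which find all implied orientations \cite{Mee95}.
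The closure takes $\cO(dm)$ time \cite{WBL21}.
So each phase takes $\cO(n + dm)$ time.
\end{proof}

\subsection{Handling the generalized cost objective}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
If $\cE(G^*)$ is fully oriented, no intervention is needed.
Otherwise every verifying set is nonempty, so $\beta \leq \OPT_k$.

Put $c(v) = \alpha \cdot w(v) + \beta/k$.
Suppose that $\cI'$ verifies $G \in [G^*]$ with interventions of size at most $k$, and let $T$ be the union of its members.
Atomic interventions on the vertices of $T$ separate every edge that $\cI'$ separates, so they also verify $G$.
Moreover,
\[
c(T) \leq \sum_{S \in \cI'} \big( \alpha \cdot w(S) + \beta \cdot |S|/k \big) \leq \cost(\cI').
\]
Thus the atomic benchmark for the costs $c$ is at most $\OPT_k$.
By Theorem~\ref{thm:main}, Algorithm~\ref{alg:search} run with $c$ recovers $G^*$ in at most $2 \lfloor \log n \rfloor$ batches $X \subseteq V$, each with $c(X) \leq 2 \cdot \OPT_k$.
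When $k = 1$, the generalized cost of a batch is exactly $c(X)$, which proves the first bound.

When $k > 1$, let $\ell = \lceil \log(k+1) \rceil$.
Split each batch $X$ into $\lceil |X|/k \rceil$ groups of size at most $k$, and give the vertices of each group distinct nonzero $\ell$-bit labels.
For each group and each bit position, intervene on the set of vertices of that group whose label has a $1$ there.
An edge inside a group is separated because the labels are distinct, and an edge leaving a group is separated because they are nonzero.
The separated edges are therefore exactly those incident to $X$, as with atomic interventions, and the algorithm continues unchanged.
The generalized cost of the batch is at most
\[
\ell \cdot \big( \alpha \cdot w(X) + \beta \cdot \lceil |X|/k \rceil \big)
\leq \ell \cdot \big( c(X) + \beta \big)
\leq 3 \ell \cdot \OPT_k .
\]
Summing over the batches proves the second bound.
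\end{proof}

\end{document}
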